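# A MARGIN–NOISE TRADEOFF FOR LEARNING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the running time needed to classify as well as the best neural network that keeps a margin $\gamma$ under Gaussian input noise of level $\sigma$. The inputs lie in a ball of radius $B$ in $\mathbb R^n$, and the data distribution is otherwise arbitrary. The networks have fixed depth, any width, 1-Lipschitz activations and path norm at most $R$. Put $\Lambda=RB/\gamma\ge1$, $S=B/\sigma$ and
$$D=\min\{\Lambda,\ \sqrt{\Lambda S},\ S^2\}.$$
For $k$ classes and test noise of level at most $\sigma/2$, we reach expected excess error $\epsilon$ in time $n\exp((1+D)\operatorname{polylog}((2+D)k/\epsilon))$. For $\epsilon$ of order $D^{-1/2}$, statistical query learners need complexity $\exp(\Omega(D/\ln D))$, and a learner with time $\exp(o(D/\ln^2D))$ would improve the best known algorithm for noisy parity. Thus margin and noise interact: for $S\ll\Lambda\ll S^3$, the exponent is smaller than either of them gives alone. For the ReLU activation alone, we prove the lower bounds when $\Lambda\le S$ or $\Lambda\ge S^3$, and a matching bound on polynomial degree in between.

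2020 *Mathematics Subject Classification.* 68Q32, 65Y20, 41A17.

*Key words and phrases.* Margin loss function, input noise, agnostic learning, statistical queries.

## 1. Introduction

A margin protects a classifier against small changes of its input. Choe, Koh and Lee [7] used this observation and the PAC-Bayesian framework to bound the error under Gaussian input noise by an empirical margin loss. Their aim was to understand how margin and noise act together, and they recalled that PAC learning also demands an efficient learner. A margin bound gives no such learner, since it becomes useful only after a network with small margin loss has been found. We ask how much computation is needed to match that loss, and how the answer depends jointly on the margin and the noise.

The two parameters have been studied separately. Shalev-Shwartz et al. [21] learned halfspaces with a margin in time exponential in $\Lambda\ln\Lambda$. Goel et al. [14] and Zhang et al. [23] treated norm-bounded networks, with exponents that are larger powers of $\Lambda$ for deep networks. These algorithms gain nothing from noise.

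Chandrasekaran et al. [6] proposed competing with the best classifier evaluated on noisy inputs. For concepts of low intrinsic dimension and bounded Gaussian surface area on a ball, they use polynomials whose degree is at least quadratic in $S$. Diakonikolas and Kane [10] proved statistical query lower bounds in this model for halfspaces with Gaussian inputs.

An analysis by margin alone cannot give an exponent substantially below $\Lambda$, and one by noise alone cannot give an exponent substantially below $S^2$. This suggests the answer $\min\{\Lambda,S^2\}$. We show that there is a third regime.

| Range ($S\ge1$) | Exponent $D$ | Controlled by |
|---|---|---|
| $\Lambda\le S$ | $\Lambda$ | margin |
| $S\le\Lambda\le S^3$ | $\sqrt{\Lambda S}$ | margin and noise |
| $\Lambda\ge S^3$ | $S^2$ | noise |

For example, at $\Lambda=S^2$ both separate analyses stop at $\Lambda$, while the exponent is $\Lambda^{3/4}$. The upper bound (Theorem 3.7) holds up to polylogarithmic factors at each fixed depth, for test noise at most $\sigma/2$. The lower bound (Theorem 2.2) holds at depth two and excess error of order $D^{-1/2}$, for statistical queries or by reduction from noisy parity. In the middle regime it uses a piecewise linear oscillating activation.

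The reason for the middle regime is geometric. Take $B=1$ and let $K$ be the symmetric convex hull of the directions of the first-layer weights. Ignoring logarithms, the margin confines the frequencies of the classifier to $\Lambda K$. The noise confines them to $SK^\circ$, where $K^\circ$ is the polar body. A vector in both sets has length at most $\sqrt{\Lambda S}$.

This tradeoff and its optimality are the contribution of the paper. The two outer regimes use familiar ideas. The estimate without noise follows the multilevel principle of Giles [13], whose quantum form gives nearly linear cost for nested expectations [1]. We prove it directly because we need the location of the frequencies. The estimate without margin is a standard second moment computation; compare [15].

### 1.1. Preliminaries

The letters $C,c$ denote positive absolute constants. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_\infty$ is the supremum norm, and $G,G',G''$ are independent standard Gaussian vectors.

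**Networks.** A unit of depth 1 is a function $g(z)=w\cdot z+b$, with weight $v(g)=\|w\|$. A unit of depth $i+1$ is a finite sum
$$g=b+\sum_l a_l\phi_l(g_l),\qquad v(g)=\sum_l|a_l|v(g_l),$$
where the $g_l$ have depth $i$ and each $\phi_l:\mathbb R\to\mathbb R$ is 1-Lipschitz. A network $f=(f_1,\dots,f_k)$, $k\ge2$, consists of $k$ units of depth $d$. Its path norm is $\sum_yv(f_y)$; compare [18].

Let $\mathcal F$ be the class of these networks with path norm at most $R$. Widths and biases are unrestricted. By Cauchy–Schwarz, a feedforward network with matrices $W_1,\dots,W_d$ has path norm at most $\sqrt k\prod_i\|W_i\|_F$.

**Margin loss function.** Let $(x,y)$ have any distribution with $\|x\|\le B$ and $y\in\{1,\dots,k\}$. Put $\operatorname{mar}_f(z,y)=f_y(z)-\max_{i\ne y}f_i(z)$. For a network $f$ and a possibly randomized classifier $g$, define
$$L_\gamma^\sigma(f)=\Pr[\operatorname{mar}_f(x+\sigma G,y)<\gamma],\qquad L_0^\tau(g)=\Pr[g(x+\tau G)\ne y].$$
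Write $\mathrm{OPT}=\inf_{f\in\mathcal F}L_\gamma^\sigma(f)$.

**Learners.** A learner receives the parameters and independent examples $(x,y)$. It returns a classifier $g$, which need not be a network. It has *excess error* $\epsilon$ at test noise $\tau$ if, for every distribution,
$$\mathbb E\,L_0^\tau(g)\le\mathrm{OPT}+\epsilon. \tag{1}$$
Time counts operations on real numbers and random draws, including one evaluation of $g$.

A *statistical query learner* with tolerance $\theta$ receives no examples. It submits functions $\psi(x,y)\in[-1,1]$ and receives their means with an adversarial error of at most $\theta$.

We assume $\Lambda\ge1$ and allow $\sigma=0$, with $S=\infty$. In the proofs we rescale so that $B=\gamma=1$, $R=\Lambda$ and $\sigma=1/S$.

**Standard facts.** We use the following results.

- *Jackson's theorem* [9]. A 1-Lipschitz function of period 4 or 8 is uniformly within $C/N$ of a real trigonometric polynomial of the same period and degree at most $N$.
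- *Bernstein's inequality* [4]. A finite sum $F(t)=\sum_jc_je^{i\omega_jt}$ with all $\omega_j\in[-\omega,\omega]$ satisfies $\|F'\|_\infty\le\omega\|F\|_\infty$.
- *Gaussian concentration* [5]. If $Y$ is an $\Omega$-Lipschitz function of $G$, then $\|Y-\mathbb EY\|_{L^M}\le C\Omega\sqrt M$ for $M\ge1$.
- *Maurey's lemma* [20]. A convex combination of Hilbert space vectors of norm at most $\alpha$ is within $\alpha/\sqrt N$ of an average of $N$ of them, repetitions allowed.
- *Stochastic gradient descent* [17]. Suppose a convex objective has stochastic subgradients with second moment at most $V^2$. Take $m$ steps of size $U/(V\sqrt m)$ from $0$. The expected value at the averaged iterate exceeds the minimum over the ball of radius $U$ by at most $UV/\sqrt m$.

### 1.2. Outline of the paper

Section 2 proves the lower bounds for binary classification. Section 3 proves the upper bound for multi-class networks and compares random with adversarial perturbations. Section 4 lists the remaining questions.

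## 2. Binary classification

In this section the labels are $\pm1$ and the network is $(f,0)$, so the margin is $yf(z)$. We divide the input into $r$ blocks of $\ell$ bits. The noise limits the size of a block, and the path norm limits the number of blocks that can be combined.

### 2.1. Lower bounds with input noise

**Lemma 2.1.** *If $D\ge C$, there are odd integers $r\ge1$ and $\ell\ge3$ such that $n=r\ell$ satisfies $cD/\ln D\le n\le D$ and*
$$12r^{3/2}\ell\le\Lambda,\qquad 2r\exp\Big(-\frac{S^2}{8r\ell^2}\Big)\le\frac1{12\sqrt n}. \tag{2}$$
*We can take $r=1$ if $\Lambda\le S$, and $\ell=3$ if $\Lambda\ge S^3$.*

*Proof.* In the three regimes of the table, let $(r_0,\ell_0)$ be, respectively,
$$(1,\Lambda),\qquad(\Lambda/S,\ S^{3/2}\Lambda^{-1/2}),\qquad(S^2,1).$$
In each case $r_0,\ell_0\ge1$, $r_0\ell_0=D$, $r_0^{3/2}\ell_0\le\Lambda$ and $r_0\ell_0^2\le S^2$.

Divide the larger of $r_0,\ell_0$ by $144\ln D$. It remains at least 1, since it was at least $\sqrt D$. For the resulting pair, let $r$ be the largest odd integer at most $r_0$, and $\ell$ the smallest odd integer greater than $\ell_0$. Rounding changes each number by a factor of at most 3. Hence
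$$r^{3/2}\ell\le\frac{\Lambda}{48\ln D},\qquad r\ell^2\le\frac{S^2}{16\ln D},$$
and the claims follow for large $D$. $\square$

The next proof uses the correlation between majority and parity, as in Kalai et al. [16]. If $t$ is the sum of $\alpha\ge1$ uniform signs and $b\in\{0,1\}$ makes $t+b$ odd, the absolute correlation of $\operatorname{sign}(t+b)$ with the product of the signs is
$$2^{1-\alpha}\binom{\alpha-1}{\lfloor\alpha/2\rfloor}\ge\frac1{\sqrt{2\alpha}}. \tag{3}$$
This follows from $\sum_{i\le j}(-1)^i\binom\alpha i=(-1)^j\binom{\alpha-1}j$ and $\binom{2j}j\ge4^j/(2\sqrt j)$.

**Theorem 2.2.** *Let $k=2$, $d\ge2$, $\tau\ge0$ and $D\ge C$. Take the input dimension $n$ from Lemma 2.1. Suppose a learner has excess error $1/(24\sqrt D)$ at test noise $\tau$.*

(a) *If it is a statistical query learner with tolerance at least $2^{-n/10}$, it makes more than $2^{n/10}$ queries.*

(b) *If it runs in time $t$, then parities on $n-r\ge n/2$ uniform bits, with labels flipped with probability $1/4$, can be distinguished from uniformly random labels in time $\operatorname{poly}(n)\,t$.*

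*If $\Lambda\le S$ or $\Lambda\ge S^3$, both statements hold even when $\mathcal F$ is restricted to ReLU networks of depth two.*

*Proof.* Let $z$ be uniform in $\{\pm1\}^n$ and let $x=z/\sqrt n$. Choose $A\subset\{1,\dots,n\}$ containing the last index of each block. Let $y$ be $\prod_{i\in A}z_i$, flipped with probability $1/4$. We first show that
$$\mathrm{OPT}\le\frac12-\frac1{12\sqrt n}. \tag{4}$$

Let $A_j$ be the part of $A$ in block $j$, and put
$$w_j=\mathbf 1_{A_j}/\sqrt\ell,\qquad a=1/(\ell\sqrt r),\qquad b_j=\prod_{i\in A_j}z_i.$$
Then $\|w_j\|\le1$ and $w_j\cdot x=a\sum_{i\in A_j}z_i$. The possible values of $w_j\cdot x$ are spaced $2a$ apart, and $b_j$ alternates along them.

Define $\phi_j$ to equal $ab_j/2$ within distance $a/2$ of each such value. Make it linear between these intervals and constant beyond the outermost ones. It is 1-Lipschitz. Set
$$f(x)=\pm\frac2a\sum_{j=1}^r\phi_j(w_j\cdot x).$$
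The path norm is at most $2r^{3/2}\ell\le\Lambda$. Identity activations extend $f$ to any larger depth.

By (2), with probability at least $1-1/(12\sqrt n)$ we have $|w_j\cdot\sigma G|\le a/2$ for all $j$. On this event $f(x+\sigma G)=\pm\sum_jb_j$, an odd integer. The $b_j$ are independent uniform signs. By (3), for a suitable sign of $f$, the sign of this integer differs from $y$ with probability at most $1/2-1/(6\sqrt n)$. This proves (4).

If $\ell=3$, each $\phi_j$ is a constant plus at most six shifted ReLUs with coefficients $\pm1$. The resulting ReLU network has path norm at most $12r^{3/2}\ell\le\Lambda$.

If $r=1$, use instead $f(x)=\pm2(w_1\cdot x/a+b)$, where $b\in\{0,1\}$ makes $|A|+b$ odd. It is a difference of two ReLUs, with path norm at most $4\ell$. On the same event the noise changes its value, which is twice an odd integer, by at most 1. So (3) again gives (4).

It follows that the randomized rule $x\mapsto g(x+\tau G)$ predicts $y$ with expected advantage at least $1/(24\sqrt n)$ over $1/2$.

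For (a), we use the argument of Blum et al. [2]. There are $M=2^{n-r}\ge2^{n/2}$ choices of $A$. Write a query as $\psi_0(z)+y\psi_1(z)$. Its mean is $\mathbb E\psi_0+\widehat{\psi_1}(A)/2$, where $\widehat{\psi_1}$ denotes the Walsh coefficients. Let the oracle answer $\mathbb E\psi_0$ whenever this is permitted. By Parseval's identity it is forbidden for at most $\theta^{-2}$ sets $A$.

Fix the coins of a learner making $Q$ queries. It returns the same rule for all but $Q/\theta^2$ sets $A$. By Parseval's identity again, the mean absolute advantage of that rule over all $A$ is at most $M^{-1/2}$. The average advantage is therefore at most $Q/(\theta^2M)+M^{-1/2}$. If $Q,\theta^{-1}\le2^{n/10}$, this is less than $1/(24\sqrt n)$ for large $n$, a contradiction.

For (b), add one fresh uniform bit to each block of a given example, and multiply its label by these bits. A noisy parity becomes one of the distributions above, and a uniformly random label remains uniformly random. Run the learner and test its rule on one new example. The success probability is at least $1/2+1/(24\sqrt n)$ in the first case and exactly $1/2$ in the second. So $O(n)$ independent repetitions distinguish the cases. $\square$

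The best known time for noisy parity on $n$ bits is $\exp(O(n/\ln n))$ [3]. A learner with time $\exp(o(D/\ln^2D))$ would improve it.

For ReLU networks in the middle regime we have the following weaker statement. It rules out a smaller exponent obtained from uniform polynomial approximation.

**Proposition 2.3.** *If $D\ge C$, there are a ReLU network $f$ of depth two and path norm at most $R$, a finite subset $X$ of the input ball, and labels $y(x)$ with the following properties. For each $x\in X$,*
$$\Pr[y(x)f(x+\sigma G)<\gamma]\le1/12,$$
*and every polynomial within $1/3$ of the labels on $X$ has degree at least $cD/\ln D$.*

*Proof.* Take $r,\ell,a$ as above. Map $z\in\{\pm1\}^{r\ell}$ to $x\in\mathbb R^r$, where $x_j$ is $a$ times the sum of block $j$. Then $\|x\|\le1$ and $|x_j|\ge a$. Give $x$ the label $\mathrm{MAJ}_r(\operatorname{sign}x_1,\dots,\operatorname{sign}x_r)$, and put
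$$f(x)=\frac2a\sum_j\max\{-a/2,\min\{x_j,a/2\}\}.$$
This ReLU network has path norm $4r^{3/2}\ell\le\Lambda$, and (2) gives the first property.

Since $x$ is linear in $z$, a polynomial as in the statement approximates $\mathrm{MAJ}_r\circ\mathrm{MAJ}_\ell$ with no larger degree. Write $\widetilde\deg$ for the least degree of a uniform $1/3$-approximation. Paturi [19] proved $\widetilde\deg(\mathrm{MAJ}_r)\ge cr$. Sherstov [22] proved $\widetilde\deg(F\circ H)\ge c\,\widetilde\deg(F)^2\,\widetilde\deg(H)/r$ for Boolean functions $F$ on $r$ bits and $H$. The degree is therefore at least $cr\ell$. $\square$

## 3. Neural networks for multi-class classification

Fix unit vectors $e_1,\dots,e_h$ that include the directions of all nonzero first-layer weights of a network. Let $K=\operatorname{conv}\{\pm e_j\}$.

**Trigonometric sums.** Let $\mathcal T(T)$ be the space of finite sums $\sum_\xi c_\xi e^{i\xi\cdot z}$ with frequencies $\xi\in TK$. It is closed under taking real parts, and $\mathcal T(T)\mathcal T(T')\subset\mathcal T(T+T')$. For a bounded real function $g$ on $\mathbb R^n$, let $E_T(g)$ be its uniform distance from the real elements of $\mathcal T(T)$. Define the seminorm
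$$[g]_T=\sup_{0\le t\le T}\max\{1,t\}E_t(g).$$

### 3.1. The effect of margin

**Lemma 3.1.** *Let $N=2^J$ with $J\ge0$, and suppose $[g]_N<A$. There is a real function $p$ with $\|g-p\|_\infty\le A/N$ that has the following property. For $\beta\ge1$, $|\omega|\le\beta N/A$ and $0<\eta<1$, the function $e^{i\omega p}$ is uniformly within $\eta$ of an element of*
$$\mathcal T\big(CN(\beta\ln(2N)+\ln(1/\eta))\big).$$

*Proof.* For $0\le j\le J$, choose a real $p_j\in\mathcal T(2^j)$ within $A2^{-j}$ of $g$. Choose a constant $p_{-1}$ within $A$ of $g$. Put $p=p_J$ and $\Delta_j=p_j-p_{j-1}$. Then $\|\omega\Delta_j\|_\infty\le3\beta2^{J-j}$ and
$$e^{i\omega p}=e^{i\omega p_{-1}}\prod_{j=0}^Je^{i\omega\Delta_j}.$$

Let $\eta'=\eta/(2J+2)$ and $m_j=\lceil3e^2\beta2^{J-j}+\ln(1/\eta')\rceil$. Replace the $j$th factor by the first $m_j$ terms of its exponential series. Its error is at most
$$\frac{(3\beta2^{J-j})^{m_j}}{m_j!}\le e^{-m_j}\le\eta'.$$
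The exact factors have modulus 1, so the product has error at most $(1+\eta')^{J+1}-1\le\eta$. The new product lies in $\mathcal T(\sum_j2^jm_j)$, which gives the bound. $\square$

**Lemma 3.2.** *If $\phi$ is 1-Lipschitz and $T\ge3$, then $[\phi\circ g]_T\le C\ln T\,[g]_T$.*

*Proof.* By scaling, it suffices to show $[\phi\circ g]_T\le C\ln T$ when $[g]_T<1$. Choose a constant $b$ within 1 of $g$. Let $t\le T$ and let $C_0$ be a large absolute constant. If $t\le C_0\ln T$, the constant approximation $\phi(b)$ suffices.

Otherwise, choose a power of two $N$ with $N\le t/(C_0\ln T)<2N$. Take $p$ from Lemma 3.1 with $A=1$, so that $|p-b|\le2$. Extend $u\mapsto\phi(b+u)-\phi(b)$ by reflection from $[-2,2]$ to a 1-Lipschitz function of period 8. Jackson's theorem approximates it within $C/N$ by
$$\sum_{|l|\le N}c_le^{i\pi lu/4},\qquad|c_l|\le C.$$

Substitute $u=p-b$, and approximate each exponential by Lemma 3.1 with $\beta=1$ and $\eta=1/(2N^2)$. The result approximates $\phi\circ g-\phi(b)$ within $C/N$. It belongs to $\mathcal T(CN\ln T)\subset\mathcal T(t)$ if $C_0$ is large enough. Taking real parts gives $tE_t(\phi\circ g)\le C\ln T$. $\square$

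We now turn the network into a probability vector with restricted frequencies.

**Proposition 3.3.** *Let $f\in\mathcal F$, $\rho,\gamma>0$ and $0<\eta<1/2$. Put $\lambda=\max\{1,R\rho/\gamma\}$ and $\kappa_1=d\ln(2dk\lambda/\eta)$. There are a map $q$ from $\mathbb R^n$ to the probability vectors in $\mathbb R^k$, and real functions*
$$Q_1,\dots,Q_k\in\mathcal T\big(\lambda\kappa_1^{Cd}/\rho\big),$$
*such that $\|Q_y-q_y\|_\infty\le\eta$ for all $y$, and*
$$q_y(z)\ge1-\eta\quad\text{whenever}\quad\operatorname{mar}_f(z,y)\ge\gamma\ \text{ and }\ \max_j|e_j\cdot z|\le\rho.$$

*Proof.* Rescale so that $\rho=\gamma=1$. The path norm is then at most $\lambda$.

Let $\chi$ be the triangular wave of period 4 with $\chi(u)=u$ on $[-1,1]$. Replace each first-layer unit $b+\alpha e_j\cdot z$ by $b+\alpha\chi(e_j\cdot z)$. The resulting function $f^\circ$ equals $f$ wherever $\max_j|e_j\cdot z|\le1$. Jackson's theorem for the first layer, followed by Lemma 3.2 and the triangle inequality at each further layer, gives
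$$[f_y^\circ]_T\le(C\ln T)^dv(f_y)\qquad(T\ge3).$$

Take $T_0=\lambda(C_1\kappa_1)^d$. Since $\ln T_0\le(3+\ln C_1)\kappa_1$, a large absolute constant $C_1$ ensures $\sum_y[f_y^\circ]_{T_0}\le T_0/32$ and $T_0\ge16$. Choose numbers $A_y>[f_y^\circ]_{T_0}$ with sum $A=T_0/16$, and constants $b_y$ within $A_y$ of $f^\circ_y$.

If $A_y\le1/8$, put $p_y=b_y$. Otherwise, take $p_y$ from Lemma 3.1 with a power of two $N_y\in[8A_y,16A_y)$. In both cases
$$\|f_y^\circ-p_y\|_\infty\le1/8,\qquad\|p_y-b_y\|_\infty\le A+1/8,$$
and the numbers $N_y$ have sum at most $T_0$.

Next we construct a concentrated periodic kernel. Put $\Pi=A+1$ and $N_0=\lceil10\Pi\rceil$. Let $u(t)$ be the average of $\cos(\pi lt/\Pi)$ over $|l|\le N_0$. Then $u(t)\ge1/2$ for $|t|\le1/33$. The formula for the Dirichlet kernel gives $|u(t)|\le1/5$ for $1/4\le|t|\le\Pi$.

Let $m=\lceil\ln(33k\Pi/\eta)\rceil$, and let $\Gamma$ be $u^{2m}$, normalized to have integral 1 on $[-\Pi,\Pi]$. Its mass in this interval outside $[-1/4,1/4]$ is at most $33\Pi(2/5)^{2m}\le\eta/k$. It has at most $4mN_0+1$ Fourier terms. Their frequencies are at most $72m$ and their coefficients at most $1/(2\Pi)$ in modulus.

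Partition the box $\prod_y[b_y-\Pi,b_y+\Pi]$ into sets $I_1,\dots,I_k$ according to the index of the largest coordinate. Define
$$q_i(z)=\int_{I_i}\prod_{y=1}^k\Gamma(t_y-p_y(z))\,dt. \tag{5}$$
The integrand is a probability density on the box. With probability at least $1-\eta$ under this density, every $t_y$ is within $3/8$ of $f_y^\circ(z)$. A margin of 1 then determines the largest coordinate. This proves the claim about $q$.

Finally, expand each factor of (5) in its Fourier series. For nonconstant $p_y$, replace each $e^{-i\omega p_y}$ by the approximation of Lemma 3.1, with $\beta=9m$ and error $\eta/(2k(4mN_0+1))$. For every $z$, each factor changes by at most $\eta/(2k)$ in $L^1(dt_y)$. Hence (5) changes by at most $(1+\eta/(2k))^k-1\le\eta$.

The new integral has frequencies in $C\kappa_1^2(\sum_yN_y)K\subset\lambda\kappa_1^{Cd}K$. Let $Q_i$ be its real part. $\square$

### 3.2. Generalization bounds with input noise

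The next lemma is the source of the tradeoff. Squaring a band-limited function to obtain a probability kernel is a classical device, used for example in [11]. Here the band is chosen to be a multiple of the polar body of $K$.

**Lemma 3.4.** *Let $s>0$, $0<\eta<1$, and let $Q\in\mathcal T(T)$ be real. There is a real $Q'\in\mathcal T(T)$ such that*
$$\|Q'\|_\infty\le\|Q\|_\infty,\qquad\sup_z|Q'(z)-\mathbb EQ(z+sG)|\le\eta\|Q\|_\infty,$$
*and every frequency $\xi$ of $Q'$ satisfies*
$$\|\xi\|^2\le\frac Ts\sqrt{2\ln(8h/\eta^2)}. \tag{6}$$

*Proof.* Let $\psi$ be the square root of the density of $sG$. For the unitary Fourier transform, $|\widehat\psi|^2$ is the density of $G/(2s)$. Put $b=\sqrt{2\ln(8h/\eta^2)}$ and
$$\mathcal P=\{\xi:\max_j|e_j\cdot\xi|\le b/(2s)\}.$$
The mass $\beta$ of $|\widehat\psi|^2$ outside $\mathcal P$ is at most $2he^{-b^2/2}=\eta^2/4$.

Define $\psi_1$ by $\widehat{\psi_1}=\widehat\psi\,\mathbf 1_{\mathcal P}/\sqrt{1-\beta}$. Then $\nu=|\psi_1|^2$ is a probability density and $\langle\psi,\psi_1\rangle=\sqrt{1-\beta}$. Therefore
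$$\|\nu-\psi^2\|_{L^1}\le\|\psi_1-\psi\|_{L^2}\|\psi_1+\psi\|_{L^2}=2\sqrt\beta\le\eta.$$
Thus $Q'=Q*\nu$ satisfies the first two inequalities.

The Fourier transform of $\nu$ vanishes outside $\mathcal P-\mathcal P=2\mathcal P$. Every frequency $\xi$ of $Q'$ therefore lies in $TK\cap2\mathcal P$. Write $\xi=\sum_j\alpha_je_j$ with $\sum_j|\alpha_j|\le T$. Then
$$\|\xi\|^2=\sum_j\alpha_j\,e_j\cdot\xi\le Tb/s.\qquad\square$$

The following two lemmas remove the width and the input dimension from the exponent.

**Lemma 3.5.** *Let $g$ be a unit of depth $i$, and let $Z,Z'$ be random vectors.*

(a) *If $\mathbb E(e\cdot(Z-Z'))^2\le\alpha^2$ for all unit vectors $e$, then $\|g(Z)-g(Z')\|_{L^2}\le\alpha v(g)$.*

(b) *Suppose $\mathbb E(e\cdot Z)^2\le\alpha^2$ for all unit vectors $e$. For each integer $N\ge1$ there is a unit $g'$ of depth $i$, with $v(g')\le v(g)$ and at most $N^{i-1}$ first-layer weight vectors, such that*
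$$\|g(Z)-g'(Z)\|_{L^2}\le(i-1)\alpha v(g)/\sqrt N.$$

*Proof.* Part (a) follows by induction from Minkowski's inequality.

Part (b) is trivial for $i=1$. For $i>1$, write $g=b+\sum_la_l\phi_l(g_l)$ and replace each $g_l$ by the unit $g_l'$ given by induction. This costs at most $(i-2)\alpha v(g)/\sqrt N$. Call the result $g''$.

Units of weight zero are constant. So, unless it vanishes, $g''-g''(0)$ is a convex combination of the functions
$$\pm\frac{v(g'')}{v(g_l')}\big(\phi_l(g_l')-\phi_l(g_l'(0))\big),\qquad v(g_l')>0.$$
By (a) with $Z'=0$, each has $L^2$ norm at most $\alpha v(g)$ at $Z$. Maurey's lemma replaces the combination by an average of $N$ of them, at cost $\alpha v(g)/\sqrt N$. This average has weight $v(g'')\le v(g)$. $\square$

**Lemma 3.6.** *Let $x,x_1,\dots,x_N$ be independent inputs with the same distribution on the unit ball. Let $P_t$ be the orthogonal projection onto the span of $x_1,\dots,x_t$. Put $P=P_t$, with $t$ independent and uniform in $\{0,\dots,N-1\}$. For every fixed unit vector $e$,*
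$$\mathbb E\big(e\cdot(I-P)x\big)^2\le1/N.$$

*Proof.* The vector $u_t=(I-P_t)x_{t+1}$ has norm at most 1, so
$$\|P_{t+1}e\|^2-\|P_te\|^2\ge(e\cdot u_t)^2.$$
The left sides sum to at most 1. Taking expectations proves the claim. $\square$

We can now prove the main theorem. Division by zero is read as $+\infty$.

**Theorem 3.7.** *Let $0\le\tau\le\sigma$ and $0<\epsilon<1/2$. Put*
$$D_\tau=\min\left\{\Lambda,\ \Big(\frac{\Lambda B}{\sqrt{\sigma^2-\tau^2}}\Big)^{1/2},\ S^2\right\},\qquad\kappa=d\ln\frac{dk(2+D_\tau)}\epsilon.$$
*There is a learner that uses at most $m=\exp((1+D_\tau)\kappa^{Cd})$ examples and time $nm$, and that satisfies, for every distribution on the ball of radius $B$,*
$$\mathbb E\,L_0^\tau(g)\le\inf_{f\in\mathcal F}L_\gamma^\sigma(f)+\epsilon.$$
*If $\tau\le\sigma/2$, then $D_\tau\le2D$.*

*Proof.* The last statement is immediate. Put $s=\sqrt{\sigma^2-\tau^2}$.

*Step 1: the case $D_\tau=S^2$.* Add $sG'$ to the test input, so that its total noise level is $\sigma$. Relative to the law of $\sigma G$, the joint density of the noisy input and the label $i$ is
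$$p_i(z)=\mathbb E\Big[\mathbf 1_{y=i}\exp\Big(\frac{x\cdot z}{\sigma^2}-\frac{\|x\|^2}{2\sigma^2}\Big)\Big].$$
Replace this expectation by its average $\hat p_i$ over $m_1$ examples, and predict the index of the largest $\hat p_i$.

The exponential has second moment at most $e^{S^2}$ at $z=\sigma G$. So the expected excess over the Bayes error at noise level $\sigma$ is at most
$$\sum_i\mathbb E|\hat p_i(\sigma G)-p_i(\sigma G)|\le\sum_i\sqrt{\Pr[y=i]\,e^{S^2}/m_1}\le\sqrt{ke^{S^2}/m_1}.$$
The Bayes error is at most $\mathrm{OPT}$. Thus $m_1=\lceil ke^{S^2}/\epsilon^2\rceil$ suffices.

From now on assume $D_\tau<S^2$. This forces $\sigma<1$, and $D_\tau=\min\{\Lambda,\sqrt{\Lambda/s}\}$. We have
$$1\le\Lambda\le D_\tau^2,\qquad\tau^2D_\tau^2\le D_\tau,\qquad\tau\Lambda\le D_\tau. \tag{7}$$
The last inequality is clear if $D_\tau=\Lambda$. Otherwise $\tau\Lambda=\tau sD_\tau^2\le\sigma^2D_\tau^2\le D_\tau$.

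*Step 2: reducing dimension and width.* Put $\eta=\epsilon/20$ and $N=\lceil(5d\Lambda/\eta)^2\rceil$. The learner constructs $P$ as in Lemma 3.6. For the analysis, fix $f\in\mathcal F$ with $L_1^\sigma(f)\le\mathrm{OPT}+\eta$.

Conditionally on $P$, the vector $Z=Px+\sigma G$ satisfies Lemma 3.5(b) with $\alpha=\sqrt2$. Applying that lemma to each output gives $f'\in\mathcal F$, depending on $P$, with $h\le kN^{d-1}$ first-layer directions. In particular $\ln(2h)\le C\kappa$. Lemmas 3.5 and 3.6 give
$$\mathbb E\sum_i|f_i'(Z)-f_i(x+\sigma G)|\le\frac{(1+\sqrt2d)\Lambda}{\sqrt N}\le\frac\eta2.$$
The change in margin is at most the sum inside this expectation. By Markov's inequality,
$$\Pr[\operatorname{mar}_{f'}(Z,y)<1/2]\le\mathrm{OPT}+2\eta.$$

Apply Proposition 3.3 to $f'$, with margin $1/2$ and $\rho=1+\sqrt{2\ln(2h/\eta)}$. It gives $q$ and $Q_i\in\mathcal T(T)$, where $T\le\Lambda\kappa^{Cd}$. Since $\Pr[\max_j|e_j\cdot Z|>\rho]\le\eta$, we obtain
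$$\mathbb E[1-q_y(Z)]\le\mathrm{OPT}+4\eta. \tag{8}$$

*Step 3: using the noise.* Condition on $P$. The projected test input is $z=Px+\tau PG$. Define the probability vector
$$\bar q(z)=\mathbb E_{G',G''}\,q\big(z+\tau(I-P)G'+sG''\big).$$
The total noise in this expression is isotropic with variance $\sigma^2$. Hence
$$\mathbb E[1-\bar q_y(z)]=\mathbb E[1-q_y(Z)]. \tag{9}$$

Apply Lemma 3.4 to each $Q_i$; if $s=0$, leave $Q_i$ unchanged. Then average over translations by $\tau(I-P)G'$, which creates no new frequencies. We obtain $F_i\in\mathcal T(T)$ with
$$\|F_i\|_\infty\le2,\qquad\|F_i-\bar q_i\|_\infty\le3\eta.$$
By (6) and the inclusion in $TK$, all their frequencies have length at most some $\Omega\le D_\tau\kappa^{Cd}$.

*Step 4: polynomial approximation.* Let $H(z)$ be the maximum of $|\xi\cdot z|$ over the frequencies of all the $F_i$. Let $\widetilde F_i$ be the sum of the Taylor terms of $F_i$ at $0$ of degree less than $M$. Bernstein's inequality, applied $M$ times along the line through $z$, gives
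$$\max_i|F_i(z)-\widetilde F_i(z)|\le2H(z)^M/M!.$$

We have $H(z)\le\Omega+\tau H(PG)$. The function $G\mapsto H(PG)$ is $\Omega$-Lipschitz. Its mean is at most $T\sqrt{2\ln(2h)}$, because the frequencies lie in $TK$. Gaussian concentration gives
$$\|H(z)\|_{L^M}\le\Omega+\tau T\sqrt{2\ln(2h)}+C\tau\Omega\sqrt M.$$
This is at most $M/e^2$ once $M\ge C(\Omega+\tau T\sqrt{\ln(2h)}+\tau^2\Omega^2)$. By (7), this holds for $M=\lceil D_\tau\kappa^{C_2d}\rceil$ with a large absolute constant $C_2$. For this choice,
$$\mathbb E\max_i|\widetilde F_i(z)-\bar q_i(z)|\le3\eta+2e^{-M}\le4\eta. \tag{10}$$

Choose orthonormal coordinates on the range of $P$, and put $\Phi(z)=(z^{\otimes j})_{0\le j<M}$. This vector has at most $MN^M$ entries. Write $\widetilde F(z)=\Theta^*\Phi(z)$, where the entries of $\Theta^*$ are the partial derivatives at $0$ divided by $j!$. Iterating Bernstein's inequality bounds each entry by $2\Omega^j/j!\le2e^M$. Also $\mathbb E\|PG\|^{2j}\le(N+2j)^j$. Therefore
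$$\|\Theta^*\|_F^2\le4kMe^{2M}N^M,\qquad\mathbb E\|\Phi(z)\|^2\le M\big(C(N+M)\big)^M. \tag{11}$$

*Step 5: convex optimization.* We use the multi-class surrogate loss of Fathony et al. [12]. For $a\in\mathbb R^k$, put
$$\vartheta(a)=\max_{\emptyset\ne I\subset\{1,\dots,k\}}\frac{\sum_{i\in I}a_i-1}{|I|},\qquad\Psi(a,y)=1-a_y+\vartheta(a).$$
The function $\Psi$ is convex and 2-Lipschitz for the maximum norm, and it can be evaluated by sorting. If $a$ is a probability vector, then $\Psi(a,y)=1-a_y$.

For every $a$, the numbers $(a_i-\vartheta(a))_+$ sum to 1. Predicting $i$ with these probabilities has error probability at most $\Psi(a,y)$.

By (8), (9) and (10), after averaging over $P$,
$$\mathbb E\,\Psi(\Theta^*\Phi(z),y)\le\mathrm{OPT}+12\eta.$$
The learner runs stochastic gradient descent on $\Theta\mapsto\mathbb E\Psi(\Theta\Phi(z),y)$. It uses fresh examples and generates the noise $\tau PG$ itself. The subgradients have norm at most $2\|\Phi(z)\|$. By (11), $\exp(D_\tau\kappa^{Cd})$ steps give an averaged iterate $\hat\Theta$ whose expected loss exceeds that of $\Theta^*$ by at most $\eta$.

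On a test input $z'$, the classifier predicts from $a=\hat\Theta\Phi(Pz')$ as above. Its expected error is at most $\mathrm{OPT}+13\eta\le\mathrm{OPT}+\epsilon$.

The dimension $n$ enters the running time only through the projections, and linearly. All other costs are at most $\exp(D_\tau\kappa^{Cd})$. $\square$

At fixed depth, with two classes, $\tau\le\sigma/2$ and $\epsilon=1/(24\sqrt D)$, the logarithm of the running time is at most $\ln n+D(\ln D)^{O(1)}$. Theorem 2.2 shows that the power of $D$ cannot be lowered unless noisy parity is much easier than is currently known.

### 3.3. Comparison to adversarial examples

The learned classifier also resists intentional perturbations.

**Corollary 3.8.** *Let $\sigma>0$, and let $g$ be the classifier of Theorem 3.7 with $\tau=\sigma/2$. Except on a set of examples $(x,y)$ of expected probability at most $10(\mathrm{OPT}+\epsilon)$,*
$$\Pr[g(x'+\tau G)=y]\ge0.6\qquad\text{for every }x'\text{ with }\|x'-x\|\le\sigma/2.$$

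*Proof.* By Markov's inequality, outside such a set $\Pr[g(x+\tau G)=y]\ge0.9$. Let $\mathsf N$ be the standard normal distribution function. The Neyman–Pearson bound of Cohen et al. [8] says that moving the center by at most $\tau$ lowers a success probability $p$ to no less than $\mathsf N(\mathsf N^{-1}(p)-1)$. For $p=0.9$ this exceeds $0.6$. $\square$

On these examples, a plurality vote of $O(\ln(1/\delta))$ noisy evaluations is correct at any such $x'$ with probability $1-\delta$.

Choe, Koh and Lee [7] observed that their bound has much the same form for random and adversarial perturbations. For the cost of learning, the two differ. Gaussian noise of level $1/4$ on the unit ball makes the number of examples independent of $\Lambda$, by Step 1 above. Adversarial perturbations of radius $1/4$ do not.

To see this, give arbitrary labels $y_j\in\{\pm1\}$ to the standard basis vectors of $\mathbb R^m$. The ReLU network
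$$f(x)=2\sum_jy_j\max\{0,\min\{x_j-1/4,1/2\}\}$$
has path norm $4m$, and it has margin 1 throughout the ball of radius $1/4$ around each basis vector. Since the labels of unseen vectors cannot be predicted, competing with these networks requires $\Omega(\Lambda)$ examples.

## 4. Conclusion

For networks of fixed depth and bounded path norm, margin and Gaussian input noise together give the exponent $\min\{\Lambda,\sqrt{\Lambda S},S^2\}$, up to polylogarithmic factors, when the test noise is at most $\sigma/2$. This is optimal for the class of Lipschitz activations in the sense of Theorem 2.2.

Three questions remain open.

1. For ReLU networks with $S\ll\Lambda\ll S^3$, we have a matching lower bound only for polynomial degree. A different kind of algorithm might be faster.
2. When the test noise equals $\sigma$, our upper exponent is $\min\{\Lambda,S^2\}$, while the lower exponent is still $D$.
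3. Our logarithmic factor has a power proportional to the depth. We do not know whether the middle regime persists for depths that grow quickly with $\Lambda$.

## References

[1] J. Blanchet, Y. Hamoudi, M. Szegedy, and G. Wang, *Quantum speedup of non-linear Monte Carlo problems*, preprint, 2025.

[2] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, *Weakly learning DNF and characterizing statistical query learning using Fourier analysis*, STOC, 1994.

[3] A. Blum, A. Kalai, and H. Wasserman, *Noise-tolerant learning, the parity problem, and the statistical query model*, J. ACM **50** (2003), 506–519.

[4] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos, *Smoothed analysis for learning concepts with low intrinsic dimension*, COLT, 2024; arXiv:2407.00966.

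[7] H. J. Choe, H. Koh, and J. Lee, *Margin-based generalization for classifications with input noise*, J. Korean Math. Soc. **59** (2022), 217–233.

[8] J. Cohen, E. Rosenfeld, and J. Z. Kolter, *Certified adversarial robustness via randomized smoothing*, ICML, 2019.

[9] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[10] I. Diakonikolas and D. M. Kane, *Statistical query lower bounds for smoothed agnostic learning*, arXiv:2602.21191, 2026.

[11] I. Diakonikolas, D. M. Kane, and J. Nelson, *Bounded independence fools degree-2 threshold functions*, FOCS, 2010.

[12] R. Fathony, A. Liu, K. Asif, and B. Ziebart, *Adversarial multiclass classification: a risk minimization perspective*, NeurIPS, 2016.

[13] M. B. Giles, *Multilevel Monte Carlo methods*, Acta Numer. **24** (2015), 259–328.

[14] S. Goel, V. Kanade, A. Klivans, and J. Thaler, *Reliably learning the ReLU in polynomial time*, COLT, 2017; arXiv:1611.10258.

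[15] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, *Convergence of smoothed empirical measures with applications to entropy estimation*, IEEE Trans. Inform. Theory **66** (2020), 4368–4391.

[16] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio, *Agnostically learning halfspaces*, SIAM J. Comput. **37** (2008), 1777–1805.

[17] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim. **19** (2009), 1574–1609.

[18] B. Neyshabur, R. Tomioka, and N. Srebro, *Norm-based capacity control in neural networks*, COLT, 2015.

[19] R. Paturi, *On the degree of polynomials that approximate symmetric Boolean functions*, STOC, 1992.

[20] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[21] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, *Learning kernel-based halfspaces with the 0-1 loss*, SIAM J. Comput. **40** (2011), 1623–1646.

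[22] A. A. Sherstov, *Strong direct product theorems for quantum communication and query complexity*, SIAM J. Comput. **41** (2012), 1122–1165.

[23] Y. Zhang, J. D. Lee, M. J. Wainwright, and M. I. Jordan, *Learning halfspaces and neural networks with random initialization*, arXiv:1511.07948, 2015.
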